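# Limits of Cardinality Reduction for $k$-Means with Synthetic Points, Signed Weights, and Offsets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few points a data source can report while preserving the $k$-means cost of every set of centers up to a factor $1\pm\epsilon$. In the edge-learning framework of Lu et al., the reported points may lie anywhere, their weights may be negative, and a constant may be added to the cost. The known tight lower bounds concern weighted subsets of the data and do not cover such summaries. We show that: (i) with all three freedoms, $\Omega(k/\epsilon^4)$ points are necessary for $k\ge\epsilon^{-4}$, already in dimension $O(\epsilon^{-2})$; (ii) the same argument is tight up to logarithmic factors for large $k$ in every dimension above $C\log(1/\epsilon)$; and (iii) with nonnegative weights, the optimal size in high dimension is $\tilde\Theta(\min\{k^{3/2}\epsilon^{-2},k\epsilon^{-4}\})$ for every $k\geq2$. The first two results hold even if each reported point contributes an arbitrary function of its distance to the centers. Their proof uses stable committees from voting theory to find movements of the centers that the summary cannot detect.

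## 1 Introduction

In edge-based machine learning, a device sends a small summary of its data to a server, which then does the expensive optimization. Lu et al. [1] build summaries for $k$-means by composing dimensionality reduction (DR), cardinality reduction (CR), and quantization. Their smallest summary has $\tilde O(k^3/\epsilon^4)$ points with $\tilde O(1/\epsilon^2)$ coordinates each. The CR step thus accounts for most of its size.

To decide how far this step can be improved, one needs a lower bound for the definition of a coreset used there [1, Definition 3.2]. It allows *synthetic points* outside the dataset, *signed weights*, and an additive *offset*. The methods in [1] use all three. PCA and rounding move the points, PCA introduces an offset, and distributed sampling can give negative weights to local centers.

These freedoms invalidate the usual argument that a small coreset must miss part of the data. One synthetic point can be correlated with many data points. Two nearby points with huge opposite weights can act as a derivative. Neither the norms nor the weights of the reported points can be assumed bounded.

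### 1.1 Summary of Contributions

Write $d_\epsilon:=\min\{d,\epsilon^{-2}\}$.

1) For real weights and $d\ge C\log(1/\epsilon)$, we prove the lower bound
$$\Omega\big(k\,d_\epsilon+k\min\{k,\ d_\epsilon\epsilon^{-2}\}\big).$$
It is tight up to logarithmic factors for $k\ge d_\epsilon\epsilon^{-2}$. To our knowledge, nothing above order $k/\epsilon^2$ was known once synthetic points are allowed.

2) The proof applies to the $z$-th power of the distance for any $z\ge1$, and to summaries more general than coresets. For large $k$ and $d$ it gives $\Omega(k\epsilon^{-z-2})$, which is again tight up to logarithmic factors.

3) For synthetic points, an arbitrary offset, and nonnegative weights, we prove the lower bound $\Omega(k^{3/2}\epsilon^{-2}/\log^6(1/\epsilon))$ in the remaining range $k\le\epsilon^{-4}$. For signed weights, a gap remains in this range.

**Roadmap.** Sections 2 and 3 cover earlier work and definitions. Section 4 treats real weights, and Section 5 treats nonnegative weights. Section 6 concludes. All proofs are in Appendix A.

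## 2 Related Work

**Upper bounds:** The CR methods in [1] come from Feldman, Schmidt, and Sohler [2] and from Balcan, Ehrlich, and Liang [3]. Smaller coresets were found later [4]–[6]. We state their sizes in Theorem 3.1.

**Lower bounds for subsets:** Huang, Li, and Wu [7] proved the bound $\Omega(k\epsilon^{-z-2})$ for $k=\Omega(\epsilon^{-z-2})$. Hu et al. [8] settled smaller $k$ up to logarithmic factors, obtaining $\tilde\Omega(k^{3/2}\epsilon^{-2})$ for $k$-means. The sharpest version we know is [9, Theorem A.1], which loses three logarithmic factors and is stated for weighted subsets.

**Lower bounds beyond subsets:** Cohen-Addad et al. [5] proved the bound $\Omega(k/\epsilon^2)$ for arbitrary points with positive weights and an offset, in dimension $\Theta(k/\epsilon^2)$. Bounds of order about $kd$ in lower dimensions appear in [10]. Zhu et al. [11] showed that in high dimension any encoding of the cost function needs $\Omega(kd/\epsilon^2)$ bits. This also corresponds to at most order $k/\epsilon^2$ points.

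**Ideas we use:** The layout of our datasets, a product of anchors and labels tested one block at a time, follows [7], [8]. Testing the parity of a discrete inner product is an idea from [8]. Lemma 4.1 is, up to its constant, the stable committee theorem of Jiang, Munagala, and Wang [12], which builds on [13]. Counting tight constraints at a vertex is familiar from the Beck–Fiala theorem [14].

*Limitations & improvements:* The earlier bounds leave open whether synthetic points reduce the size from $k/\epsilon^4$ to $k/\epsilon^2$. We rule this out with a new way of choosing the test centers, which assumes nothing about where the reported points lie.

## 3 Background and Formulation

### 3.1 Notations & Definitions

For finite $P,X\subset\mathbb R^d$ and $z\ge1$, let
$$\operatorname{dist}(p,X):=\min_{x\in X}\|p-x\|,\qquad \operatorname{cost}_z(P,X):=\sum_{p\in P}\operatorname{dist}(p,X)^z.$$
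The case $z=2$ is $k$-means. We set $\operatorname{dist}(p,\emptyset)=\infty$, $t_+:=\max\{t,0\}$, and $[h]:=\{1,\dots,h\}$. Standard basis vectors are written $e_l$. A tilde hides factors polylogarithmic in $k/\epsilon$, and constants may depend on $z$.

### 3.2 Cardinality Reduction for $k$-Means

**Definition 3.1** ([1], [2]). An *$\epsilon$-coreset* of $P$ consists of a finite set $S\subset\mathbb R^d$, weights $w_q\in\mathbb R$, and an offset $\Delta\in\mathbb R$ such that every $X\subset\mathbb R^d$ with $|X|=k$ satisfies
$$\Big|\Delta+\sum_{q\in S}w_q\operatorname{dist}(q,X)^z-\operatorname{cost}_z(P,X)\Big|\le\epsilon\operatorname{cost}_z(P,X).\tag{1}$$

**Definition 3.2.** An *additive $\epsilon$-summary* is defined in the same way, with $w_q\operatorname{dist}(q,X)^z$ replaced by $\varphi_q(\operatorname{dist}(q,X))$ for arbitrary functions $\varphi_q:[0,\infty)\to\mathbb R$.

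Every coreset is an additive summary. Both guarantees extend to nonempty $X$ with $|X|<k$, since adding sufficiently remote centers changes no distance from $P\cup S$.

**Theorem 3.1** ([4]–[6]). *Every dataset in $\mathbb R^d$ has an $\epsilon$-coreset with nonnegative weights of size $\tilde O(k\epsilon^{-z-2})$. For $z=2$, it has one of size $\tilde O(k\epsilon^{-2}\min\{d,\sqrt k,\epsilon^{-2}\})$.*

### 3.3 Problem Statement

We want the smallest $|S|$ that suffices for every $P\subset\mathbb R^d$. The data source has unlimited time and precision, so the lower bounds also hold for efficient or quantized constructions.

## 4 Cardinality Reduction with Real Weights

### 4.1 A Hard Dataset

Let $\epsilon\le1/2000$ and $T:=1/(125\epsilon)\ge16$. Take positive integers $h,L,G,U$ with
$$4\le h\le T^2,\qquad G\le(T/4)^z,\qquad L\le e^{h/16},\qquad d\ge3h+1.\tag{2}$$

Choose unit vectors $f_1,\dots,f_L\in\mathbb R^h$, called *labels*, with pairwise inner products at most $1/2$. Random vectors in $\{\pm h^{-1/2}\}^h$ work with positive probability, since a pair fails with probability at most $e^{-h/8}$.

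We use the subspace $\mathbb R\times\mathbb R^h\times\mathbb R^h\times\mathbb R^h$ of $\mathbb R^d$. On its first axis, place *sites* $o_{ug}$, for $u\in[U]$ and $g\in[G]$, at mutual distances at least $10T$. The sites with the same $g$ form a *block*. Define the *anchors* and the dataset by
$$A:=\{o_{ug}+(0,\sqrt h\,e_l,0,0)\},\qquad P:=\{o_{ug}+(0,\sqrt h\,e_l,0,4f_j)\},\tag{3}$$
where $l\in[h]$ and $j\in[L]$. Thus $|P|=UGhL$.

### 4.2 Moving Centers without Detection

We regard the reported points as voters who prefer nearby centers. The first lemma provides a few fixed centers, called *guards*, against which no candidate center attracts many voters. We include its proof for completeness.

**Lemma 4.1** (cf. [12]). *Let $\mathcal C\subset\mathbb R^d$ be nonempty and compact, let $V\subset\mathbb R^d$ be finite, and let $K>0$ be real. There is $W\subset\mathcal C$ with $|W|\le K$ such that every $c\in\mathcal C$ satisfies*
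$$\big|\{q\in V:\|q-c\|<\operatorname{dist}(q,W)\}\big|\le24|V|/K.$$

The second lemma shows that a center which never attracts many voters can be moved a long way without affecting any of them. Let
$$\Xi:=\{\xi\in[-2,2]^{2h}:\|\xi\|^2=h/2\}.$$

**Lemma 4.2.** *Let $h\ge4$. Let $(\ell_q)_{q\in V}$ be finitely many affine functions on $\mathbb R^{2h}$, at most $0.12h$ of which are positive at any one point of $\Xi$. Then $\Xi\cap[-1,1]^{2h}$ contains points $\xi^0=(0,y)$ and $\xi^1=(x,0)$, with $x,y\in\mathbb R^h$, such that*
$$\sum_{l=1}^h(x_l)_+\ge h/4\qquad\text{and}\qquad \ell_q(\xi^0)_+=\ell_q(\xi^1)_+\ \text{ for all }q\in V.$$

These lemmas handle about $h$ voters per center. We gain another factor $G$ by comparing each query with the same query after the anchors of one block are removed. Only voters whose nearest anchor is in that block contribute to the difference.

### 4.3 Lower Bound

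**Theorem 4.1.** *Assume (2). Suppose that $k\ge U(Gh+L+1)$, or that $G=1$ and $k\ge U(L+1)$. Then every additive $\epsilon$-summary of the dataset (3) has more than $|P|/400$ points.*

Choosing the parameters gives our first main result.

**Theorem 4.2.** *For every $z\ge1$ there are $c,C,\epsilon_0>0$ with the following property. For all $k\ge2$, $\epsilon\le\epsilon_0$, and $d\ge C\log(1/\epsilon)$, there is a dataset in $\mathbb R^d$ for which every additive $\epsilon$-summary, and hence every $\epsilon$-coreset, satisfies*
$$|S|\ge c\,k\max\big\{d_\epsilon,\ \min\{k,\ d_\epsilon\epsilon^{-z}\}\big\}.$$

*Remark:* The full bound $\Omega(k/\epsilon^4)$ holds in dimension $\lceil\epsilon^{-2}\rceil$. It therefore applies in the dimensions where [1] performs CR, whether before or after DR. For $k\ge\epsilon^{-4}$, listing a coreset point by point with at least $\epsilon^{-2}$ coordinates per point takes $\Omega(k/\epsilon^6)$ scalars in the worst case. A better CR method can thus reduce the summary size $\tilde O(k^3/\epsilon^6)$ in [1, Theorems 4.3 and 4.4] to $\tilde O(k/\epsilon^6)$, and no further.

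This remark concerns only the size of that summary. We do not rely on the guarantee in [1] for mapping centers back to $\mathbb R^d$, whose proof applies the Johnson–Lindenstrauss lemma to centers that depend on the projection.

## 5 Cardinality Reduction with Nonnegative Weights

### 5.1 Lower Bound at High Accuracy

For $k\ll\epsilon^{-4}$, the summaries we want to rule out have too many points for the argument of Section 4. With nonnegative weights another argument is available. When centers move, keeping the old assignment of coreset points can only overestimate the new coreset cost. Consequently, a coreset must approximate the *gradient* of the cost wherever the true cost is affine.

In our dataset, these gradients encode Fourier transforms of certain sets. Each coreset point contributes multiples of just one function from a small family. The next lemma shows that many such functions are needed. For functions on $\{0,1\}^D$, norms and inner products use the uniform probability measure.

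**Lemma 5.1.** *Let $h,M,D$ be positive integers with $2^D\ge10^7(hM)^4$. Let $\Psi$ be a family of at most $2^b$ real functions on $\{0,1\}^D$, where $b\ge1$. There are $M$-element sets $B_1,\dots,B_h\subset\{0,1\}^D$ such that the functions $F_l(v):=\sum_{s\in B_l}(-1)^{\langle s,v\rangle}$ satisfy*
$$\sum_{l=1}^h\min_{\psi\in\mathcal V}\|F_l-\psi\|_1\ge\frac{h\sqrt M}{10}$$
*for every space $\mathcal V$ spanned by at most $10^{-4}hM/b$ members of $\Psi$.*

**Theorem 5.1.** *Let $z=2$. There are $c,C,\epsilon_0>0$ with the following property. For all $\epsilon\le\epsilon_0$, $2\le k\le\epsilon^{-4}$, and $d\ge Ck^{3/2}\epsilon^{-2}$, there is a dataset in $\mathbb R^d$ for which every $\epsilon$-coreset with nonnegative weights satisfies*
$$|S|\ge\frac{c\,k^{3/2}}{\epsilon^2\log^6(1/\epsilon)}.$$
*The locations of the points and the offset are unrestricted.*

### 5.2 Summary of Comparison

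Table 1 compares the bounds for $k$-means in high dimension. The last three rows allow an offset.

**Table 1: Worst-case coreset size**

| Type of bound | $2\le k\le\epsilon^{-4}$ | $k\ge\epsilon^{-4}$ |
|---|---|---|
| Upper bound [5], [6] | $\tilde O(k^{3/2}\epsilon^{-2})$ | $\tilde O(k\epsilon^{-4})$ |
| Weighted subsets [7]–[9] | $\tilde\Omega(k^{3/2}\epsilon^{-2})$ | $\Omega(k\epsilon^{-4})$ |
| Any points, positive weights [5] | $\Omega(k\epsilon^{-2})$ | $\Omega(k\epsilon^{-2})$ |
| Any points, nonnegative weights (this work) | $\tilde\Omega(k^{3/2}\epsilon^{-2})$ | $\Omega(k\epsilon^{-4})$ |
| Any points, real weights (this work) | $\Omega(k^2+k\epsilon^{-2})$ | $\Omega(k\epsilon^{-4})$ |

## 6 Conclusion

In high dimension, synthetic points and an offset reduce the worst-case size of a $k$-means coreset by at most a polylogarithmic factor. For $k\ge\epsilon^{-4}$, the same holds after adding negative weights, or even arbitrary functions of the distances. For $1\ll k\ll\epsilon^{-4}$, we have not determined whether negative weights help. The answer there lies between $\Omega(k^2+k\epsilon^{-2})$ and $\tilde O(k^{3/2}\epsilon^{-2})$.

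## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

First let $\mathcal C$ be finite, and fix an integer $r\ge0$. Draw $r+1$ independent points from any distribution on $\mathcal C$. A given $q$ is strictly closer to the last point than to all the others with probability at most $1/(r+1)$. By the minimax theorem, there is a random set $W'\subset\mathcal C$ of at most $r$ points such that
$$\sum_{q\in V}\Pr\{\|q-c\|<\operatorname{dist}(q,W')\}\le\frac{|V|}{r+1}\qquad\text{for all }c\in\mathcal C.$$

Let $\theta_q$ be a median of $\operatorname{dist}(q,W')$. If $\|q-c\|<\theta_q$, the term of $q$ above is at least $1/2$. Hence each $c$ satisfies $\|q-c\|<\theta_q$ for at most $2|V|/(r+1)$ voters. Also, some realization of $W'$ has $\operatorname{dist}(q,W')\le\theta_q$ for at least half of the voters. Add that realization to $W$, remove those voters, and repeat on the rest until none remain.

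In round $i=0,1,\dots$, use $r_i=\lfloor(K/3)(2/3)^i\rfloor$. Then $|W|\le\sum_i r_i\le K$. A voter strictly closer to $c$ than to $W$ has $\|q-c\|<\theta_q$ in the round of its removal. The number of such voters is at most
$$\sum_{i\ge0}\frac{2\cdot2^{-i}|V|}{r_i+1}\le\frac{6|V|}{K}\sum_{i\ge0}(3/4)^i=\frac{24|V|}{K}.$$

For compact $\mathcal C$, apply this to increasing finite subsets with dense union, obtaining sets $W_t$. Along a subsequence, these have a fixed size and converge to a set $W$. If some $c$ violated the conclusion for $W$, then a nearby point of the dense union would violate it for $W_t$ with $t$ large, because the inequalities are strict. ∎

### A.2 Proof of Lemma 4.2

Let
$$\mathcal K:=\{\xi\in[-1,1]^{2h}:\ell_q(\xi)_+=\ell_q(0)_+\text{ for all }q\}.$$
The condition for $q$ is the equation $\ell_q(\xi)=\ell_q(0)$ if $\ell_q(0)>0$, and the inequality $\ell_q(\xi)\le0$ otherwise. So $\mathcal K$ is a convex polytope containing $0$.

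Let $E$ be either of the subspaces $\{(0,y):\sum_l y_l=0\}$ and $\{(x,0):\sum_l x_l=0\}$. We claim that $\mathcal K\cap E$ meets $\Xi$. Suppose it does not. By convexity, every point of $\mathcal K\cap E$ then has squared norm below $h/2$. Let $\xi$ be a vertex of $\mathcal K\cap E$.

Let $\eta$ have entries $1$ in the $h$ coordinates on which $E$ vanishes, and $0$ elsewhere. The line $\xi+\mathbb R\eta$ meets the sphere of squared radius $h/2$ at two points of $[-1,1]^{2h}$, one on each side of $\xi$. Perturb $\eta$ slightly so that no nonconstant $\ell_q$ is constant on this line. The two intersection points still belong to $\Xi$.

Every nonconstant $\ell_q$ with $\ell_q(\xi)\ge0$ is positive at one of these two points. There are therefore at most $0.24h$ such functions, and they include every nonconstant $\ell_q$ whose condition is tight at $\xi$.

A vertex in $E$ has $h-1$ linearly independent tight constraints. At least $h-1-0.24h\ge h/2$ of them must come from the cube, so at least $h/2$ coordinates of $\xi$ equal $\pm1$. This contradicts $\|\xi\|^2<h/2$ and proves the claim.

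The two choices of $E$ give $\xi^0$ and $\xi^1$. Since $\sum_l x_l=0$ and $|x_l|\le1$,
$$\sum_l(x_l)_+=\tfrac12\sum_l|x_l|\ge\tfrac12\|x\|^2=h/4.\qquad∎$$

### A.3 Proof of Theorem 4.1

Suppose that an additive $\epsilon$-summary has $|S|\le UGhL/400$. Write $\widehat{\operatorname{cost}}(X)$ for its estimate.

*Choosing a block.* Assign each $q\in S$ to one nearest anchor. For some block $g$, the set $V$ of points assigned to its anchors has $|V|\le UhL/400$. Let $A'$ be the set of anchors outside this block. Then
$$\operatorname{dist}(q,A')=\operatorname{dist}(q,A)\qquad\text{for all }q\in S\setminus V.\tag{4}$$

*Choosing the centers.* For $u\in[U]$, $j\in[L]$, and $\xi=(x,y)\in\Xi$, define the candidate
$$c_{uj}(\xi):=o_{ug}+T\big(0,\ x/\sqrt h,\ y/\sqrt h,\ f_j\big).$$
Its squared distance from $o_{ug}$ is $3T^2/2$. Apply Lemma 4.1 to the set of all candidates, with voters $V$ and $K=UL/2$. We obtain at most $\lfloor UL/2\rfloor$ guards, and each candidate is strictly closer than all guards to at most $0.12h$ voters.

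Let $W$ consist of the guards and the $U$ *baseline* centers
$$o_{ug}+\big(0,\ 0,\ \sqrt{3T^2/2-8T}\,e_1,\ 0\big).$$
Choose a set $J$ of $\lceil UL/2\rceil$ pairs $(u,j)$ used by no guard.

Fix $(u,j)\in J$. For $q\in V$ and $\xi\in\Xi$, the quantity $\operatorname{dist}(q,W)^2-\|q-c_{uj}(\xi)\|^2$ equals
$$\ell_q^{uj}(\xi):=\operatorname{dist}(q,W)^2-\|q-o_{ug}\|^2-\tfrac32T^2+2\langle q-o_{ug},\,c_{uj}(\xi)-o_{ug}\rangle.$$
This expression is affine in $\xi$. At each point of $\Xi$, it is positive for at most $0.12h$ voters. Lemma 4.2 therefore gives points $\xi_{uj}^0$ and $\xi_{uj}^1$. For $i\in\{0,1\}$, set
$$Y^i:=W\cup\{c_{uj}(\xi_{uj}^i):(u,j)\in J\}.$$
Then $|Y^i|\le U(L+1)$. For $q\in V$,
$$\operatorname{dist}(q,Y^i)^2=\operatorname{dist}(q,W)^2-\max_{(u,j)\in J}\ell_q^{uj}(\xi_{uj}^i)_+,$$
and consequently
$$\operatorname{dist}(q,Y^0)=\operatorname{dist}(q,Y^1)\qquad\text{for all }q\in V.\tag{5}$$

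*The estimates.* Assume first that $k\ge U(Gh+L+1)$, so that $|A\cup Y^i|\le k$. We have
$$\widehat{\operatorname{cost}}(A'\cup Y^0)-\widehat{\operatorname{cost}}(A'\cup Y^1)-\widehat{\operatorname{cost}}(A\cup Y^0)+\widehat{\operatorname{cost}}(A\cup Y^1)=0.\tag{6}$$
Indeed, the offset cancels. The four terms of each $q\notin V$ cancel in pairs by (4), and those of each $q\in V$ cancel in pairs by (5).

*The true costs.* Every data point and center lies within $1.3T$ of its site. In each of the four queries, a data point is therefore served by a center at its own site.

Consider the data point $p$ with indices $(u,g,l,j)$. Its squared distance to its baseline center is
$$\rho:=h+16+\tfrac32T^2-8T\in[T^2,\ 2.5T^2].$$
Its squared distance to a candidate $c_{uj'}(x,y)$ is
$$\rho-2T\big(x_l+4\langle f_j,f_{j'}\rangle-4\big).$$
For $j'\ne j$, this is at least $\rho$. For $j'=j$, it equals $\rho-2Tx_l\ge T^2-4T>16$.

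Put $\Lambda:=UhL\rho^{z/2}$. A data point whose anchor is present costs exactly $4^z$. Since $4^zG\le T^z\le\rho^{z/2}$, we get
$$\operatorname{cost}_z(P,A\cup Y^0)=\operatorname{cost}_z(P,A\cup Y^1)\le\Lambda,\qquad \operatorname{cost}_z(P,A'\cup Y^i)\le2\Lambda.\tag{7}$$

Between $A'\cup Y^0$ and $A'\cup Y^1$, the cost changes only for points in block $g$ with $(u,j)\in J$. Write $\xi_{uj}^1=(x,0)$. The squared distance of such a point falls from $\rho$ to $\rho-2T(x_l)_+$. We have $1-(1-t)^{z/2}\ge t/2$ for $t\in[0,1]$ and $z\ge1$. Hence
$$\operatorname{cost}_z(P,A'\cup Y^0)-\operatorname{cost}_z(P,A'\cup Y^1)\ge\frac{UL}{2}\cdot\frac h4\cdot\frac T\rho\,\rho^{z/2}\ge\frac{\Lambda}{20T}.\tag{8}$$

The alternating sum in (6), taken with true costs, is thus at least $\Lambda/(20T)=6.25\,\epsilon\Lambda$. By (7), the four estimation errors total at most $6\epsilon\Lambda$. This contradicts (6).

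If $G=1$, then $V=S$ and $A'=\emptyset$. By (5), the estimates for $Y^0$ and $Y^1$ are equal, which already contradicts (7) and (8). These two queries need only $U(L+1)$ centers. ∎

### A.4 Proof of Theorem 4.2

Take $h=\lfloor\min\{(d-1)/3,\ T^2\}\rfloor=\Theta(d_\epsilon)$. For suitable $C$ and $\epsilon_0$, we have $h\ge16(z+2)\ln T$.

With $G=L=1$ and $U=\lfloor k/2\rfloor$, Theorem 4.1 gives $|S|=\Omega(kh)$. This proves the theorem if $k<3h$.

If $k\ge3h$, take
$$G=\Big\lfloor\min\Big\{(T/4)^z,\ \frac{k}{3h}\Big\}\Big\rfloor,\qquad L=Gh,\qquad U=\Big\lfloor\frac{k}{3Gh}\Big\rfloor.$$
Then $L\le T^{z+2}\le e^{h/16}$ and $U(Gh+L+1)\le k$. Theorem 4.1 applies with
$$|P|=U(Gh)^2\ge kGh/6=\Omega\big(k\min\{k,\ d_\epsilon\epsilon^{-z}\}\big).$$
Since $G\geq 1$, this is also $\Omega(kd_\epsilon)$. ∎

### A.5 Proof of Lemma 5.1

Draw $hM$ independent uniform points of $\{0,1\}^D$, with $M$ for each $l$, and define $F_l$ from these draws. Let $\mathcal D$ be the event that the draws for each $l$ are distinct. Then $\Pr(\mathcal D^c)\le hM^22^{-D}\le10^{-7}/M$.

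Fix a space $\mathcal V$ of dimension $r\le hM$, and put $Z:=\sum_l\min_{\psi\in\mathcal V}\|F_l-\psi\|_1$.

*Expectation.* By Auerbach's lemma, $\mathcal V$ has a basis $\psi_1,\dots,\psi_r$ with $\|\psi_i\|_1=1$, in which every $\psi\in\mathcal V$ has coefficients of absolute value at most $\|\psi\|_1$. By Markov's inequality, the set
$$Q:=\Big\{v\ne0:\sum_i|\psi_i(v)|\le10r\Big\}$$
has measure at least $0.9-2^{-D}$.

Let $\chi:=\mathbf 1_Q\operatorname{sign}(F_l)$, with $\operatorname{sign}(0)=0$. For $v\ne0$, the value $F_l(v)$ is a sum of $M$ independent random signs. Its second and fourth moments give $\mathbb E|F_l(v)|\ge\sqrt{M/3}$. The values at two distinct nonzero vectors are independent and symmetric, so
$$\mathbb E\langle\chi,\psi_i\rangle^2\le2^{-2D}\sum_{v\in Q}\psi_i(v)^2\le10r\,2^{-D}.$$

A best approximation $\psi\in\mathcal V$ to $F_l$ has $\|\psi\|_1\le2\|F_l\|_1\le2M$. Therefore
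$$\|F_l-\psi\|_1\ge\langle\chi,F_l\rangle-2M\sum_i|\langle\chi,\psi_i\rangle|.$$
The expectation of the right side is at least
$$(0.9-2^{-D})\sqrt{M/3}-2Mr\sqrt{10r\,2^{-D}}\ge0.5\sqrt M.$$
Thus $\mathbb EZ\ge0.5h\sqrt M$.

We always have $Z\le hM$. On $\mathcal D$, orthogonality of characters gives $Z\le\sum_l\|F_l\|_2=h\sqrt M$. It follows that $\mathcal A:=\mathcal D\cap\{Z\ge0.3h\sqrt M\}$ has probability at least $1/6$.

*Concentration.* Suppose two outcomes in $\mathcal D$ differ in $t_l$ of the draws for $l$, and let $t=\sum_l t_l$. By orthogonality, their functions $F_l$ differ by at most $\sqrt{2t_l}$ in $L^2$, and hence in $L^1$. Their values of $Z$ differ by at most $\sum_l\sqrt{2t_l}\le\sqrt{2ht}$.

So $\mathcal B:=\mathcal D\cap\{Z<0.1h\sqrt M\}$ is at Hamming distance at least $hM/50$ from $\mathcal A$. In a product of $N$ probability spaces, two events at Hamming distance at least $t$ have probabilities whose product is at most $e^{-t^2/N}$ [15, Proposition 2.1.1]. Hence $\Pr(\mathcal B)\le6e^{-hM/2500}$.

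*Union bound.* Let $N':=\lfloor10^{-4}hM/b\rfloor$. If $N'=0$, the only space to consider is $\{0\}$, and any outcome in its event $\mathcal A$ works. Otherwise $hM\ge10^4$. It suffices to consider spans of $N'$-tuples from $\Psi$, of which there are at most $2^{10^{-4}hM}$. Their events $\mathcal B$ have total probability at most
$$6\cdot2^{10^{-4}hM}e^{-hM/2500}<1/2<\Pr(\mathcal D).$$
Some outcome in $\mathcal D$ avoids all of them. ∎

### A.6 Proof of Theorem 5.1

This proof uses its own parameters:
$$h=G=\lfloor\sqrt{k/3}\rfloor,\qquad T=\sqrt h,\qquad L=\lfloor k/3\rfloor,$$
$$D=\lceil\log_2(10^7\epsilon^{-8})\rceil,\qquad M=\lfloor(2000\,\epsilon TD^2)^{-2}\rfloor.$$
If $k<12$, the claimed bound is $O(\epsilon^{-2})$. If $k\geq12$ and $M=0$, it is $O(k^2)$. Theorem 4.2 covers both cases. We may thus assume $T\ge2$ and $M\ge1$. Note that $hM\le\epsilon^{-2}$.

*The dataset.* Put $\alpha_0=1$ and $\alpha_\tau=2(-1)^\tau$ for $\tau\in[D]$. Then
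$$(-1)^t=\sum_{\tau=0}^D\alpha_\tau\mathbf 1[t\ge\tau]\quad\text{for }t\in\{0,\dots,D\},\qquad\sum_\tau|\alpha_\tau|\le3D.\tag{9}$$

Let $\Psi$ consist of all functions
$$v\mapsto\sum_{\tau=0}^D\alpha_\tau\big(H(v,\tau)-H'(v,\tau)\big),$$
where each of $H,H'$ indicates where some affine function of $(v,\tau)$ is positive. These indicators form a class of VC dimension at most $D+2$ on $(D+1)2^D$ points. By the Sauer–Shelah lemma there are at most $2^{9D^2}$ of them, so $|\Psi|\le2^{18D^2}$. Take $B_1,\dots,B_h$ from Lemma 5.1, and set $\nu:=10^{-4}hM/(18D^2)$.

In the subspace $\mathbb R\times\mathbb R^h\times\mathbb R^L\times\mathbb R^D$, place sites $o_1,\dots,o_G$ on the first axis at mutual distances at least $10T$. Define
$$A:=\{o_g+(0,\sqrt h\,e_l,0,0)\},\qquad P:=\{o_g+(0,\sqrt h\,e_l,e_j,s/\sqrt D)\},$$
where $g\in[G]$, $l\in[h]$, $j\in[L]$, and $s\in B_l$.

Suppose that a coreset with nonnegative weights has $|S|\le GL\nu/2$. Since $GL\nu=\Theta(k^{3/2}\epsilon^{-2}D^{-6})$, a contradiction will prove the theorem.

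Assign each $q\in S$ to a nearest anchor, and choose a site $g$ whose set $V$ of assigned points has $|V|\le L\nu/2$. Let $A'$ be the anchors at the other sites, so that (4) holds. By the assumption on $d$, there is a unit vector $e_\perp$ orthogonal to $S$ and to the subspace above.

*The queries.* Fix $v\in\{0,1\}^D$ and $\tau\in\{0,\dots,D\}$. For $j\in[L]$ and $x_j\in[-\frac1{2D},\frac1{2D}]^h$, define the test center
$$c_j(x_j):=o_g+T\big(0,\ x_j/\sqrt h,\ e_j,\ v/\sqrt D\big)+\lambda e_\perp,$$
with $\lambda\ge0$ chosen for each center so that
$$\|c_j(x_j)-o_g\|^2=3T^2+2T\Big(1+\frac{\tau-1/2}{D}\Big).$$
Such a $\lambda$ exists because the middle summand of $c_j(x_j)$ has squared norm at most $3T^2$. The baseline center is $c_0:=o_g+\sqrt3\,Te_\perp$. For $A^*\in\{A',A\}$, let
$$X(x):=A^*\cup\{c_0\}\cup\{c_j(x_j):j\in[L]\}.$$
This set has at most $Gh+1+L\le k$ centers.

*The true cost.* Every data point is served at its own site. If its anchor is present, it costs at most $2$. It is then unaffected by the test centers, whose squared distances from it are at least $3T^2-4T\ge4$.

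If $A^*=A'$, the nearest test center to the point $p$ with indices $(g,l,j,s)$ is $c_j(x_j)$. The cost of $p$ is
$$\|p-c_0\|^2-2T\Big(x_{jl}+\frac{\langle s,v\rangle-\tau+1/2}{D}\Big)_+\le5T^2.$$
Since $\langle s,v\rangle$ is an integer, this is affine in $x_{jl}$ on the allowed interval. Consequently $\operatorname{cost}_2(P,X(x))\le7T^2LhM$, and
$$\operatorname{cost}_2(P,X(x))-\operatorname{cost}_2(P,X(0))=-2T\sum_j\langle x_j,n^{A^*}\rangle,\tag{10}$$
where $n^A=0$ and $n_l^{A'}=|\{s\in B_l:\langle s,v\rangle\ge\tau\}|$.

*The coreset cost.* For $q\in S$, let $\sqrt h\,a_q$ be its component in the factor $\mathbb R^h$. Let $j(q)$ index a largest coordinate of its component in $\mathbb R^L$. For every $v$ and $\tau$, the center $c_{j(q)}(0)$ is a nearest test center to $q$ at $x=0$. Define
$$H_q^{A^*}(v,\tau):=\mathbf 1\big[\|q-c_{j(q)}(0)\|^2<\operatorname{dist}(q,A^*\cup\{c_0\})^2\big].$$
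Since $q\perp e_\perp$, the left side of this inequality is affine in $(v,\tau)$. The right side is constant. We also have
$$\|q-c_j(x_j)\|^2-\|q-c_j(0)\|^2=-2T\langle x_j,a_q\rangle.$$

At $x=0$, assign $q$ to the test center $j(q)$ if $H_q^{A^*}=1$, and otherwise to a nearest center in $A^*\cup\{c_0\}$. The weights are nonnegative, so keeping this assignment gives an upper bound on the coreset cost at every $x$:
$$\widehat{\operatorname{cost}}(X(x))-\widehat{\operatorname{cost}}(X(0))\le-2T\sum_j\langle x_j,m_j^{A^*}\rangle,\qquad m_j^{A^*}:=\sum_{q:\,j(q)=j}w_qH_q^{A^*}a_q.\tag{11}$$

Combining (1), (10), and (11) yields
$$\sum_j\langle x_j,\ m_j^{A^*}-n^{A^*}\rangle\le7\epsilon TLhM.$$
Choose each $x_{jl}=\pm1/(2D)$ to match the sign of its coefficient. Then
$$\sum_{j,l}\big|m_{jl}^{A^*}-n_l^{A^*}\big|\le14\,\epsilon TD\,LhM.\tag{12}$$

*The contradiction.* Inequality (12) holds for both choices of $A^*$ and all $v,\tau$. By (4), $H_q^{A'}=H_q^A$ for $q\notin V$. For $q\in V$, let
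$$\psi_q(v):=\sum_\tau\alpha_\tau\big(H_q^{A'}(v,\tau)-H_q^A(v,\tau)\big),$$
which belongs to $\Psi$. Subtract the error vector in (12) for $A$ from the one for $A'$, and sum over $\tau$ with coefficients $\alpha_\tau$. By (9) and the triangle inequality, every $v$ satisfies
$$\sum_{j=1}^L\sum_{l=1}^h\Big|F_l(v)-\sum_{q\in V:\,j(q)=j}w_qa_{ql}\psi_q(v)\Big|\le84\,\epsilon TD^2LhM\le0.042\,Lh\sqrt M.$$

Since $|V|\le L\nu/2$, at least $L/2$ labels $j$ have at most $\nu$ points $q\in V$ with $j(q)=j$. By Lemma 5.1, each of these labels contributes at least $h\sqrt M/10$ to the average of the left side over $v$. That average is therefore at least $0.05\,Lh\sqrt M$, a contradiction. ∎
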